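\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iid}{\mathrm{IID}}
\newcommand{\sso}{\mathrm{SS}}
\newcommand{\ff}{\mathrm{FF}}
\newcommand{\rr}{\mathrm{RR}}

\title{Power-Law Learning Curves Beyond Gaussian Data:\\
Every Exponent and the Exact Shuffling Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Sa, Ahle, Bulatov and R\'e recently determined the test and training loss of IID-sampled SGD on least squares for spectral exponents $\beta<1$, under a fourth-moment closure. They also computed shuffling constants for isotropic Gaussian data, and conjectured that the $\sqrt2$ advantage of Single Shuffle is universal. We prove three results. (1) Their IID asymptotics hold for every $\beta>0$, with no hypothesis beyond the spectral one. (2) For every $\beta>0$ and every square dataset with bounded spectrum and a delocalized spectral edge, Single Shuffle and FlipFlop follow explicit gradient flows, which gives their exact constants. (3) For such data, Single Shuffle beats IID sampling by the factor $(2/(2-\eta))^\beta$ at step size $\eta$, and it also beats FlipFlop and Random Reshuffle by constant factors. At $\eta=1$ the gap is therefore $2^\beta$ rather than $\sqrt2$. Without delocalization the conjectured advantage fails, for every exponent and every step size.
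\end{abstract}

\section{Introduction}
\label{sec:intro}

On a large least-squares problem, the exponential rate promised by the condition number is rarely reached within the training budget. What is seen instead is a power law, and it is set by the small eigenvalues of the Hessian $H$. Suppose a fraction of about $Q\lambda^\beta$ of the eigenvalues lies below $\lambda$. Gradient flow run for time $\eta n$ from an isotropic start then has mean squared error
\begin{equation}\label{eq:gd}
\frac1d\Tr e^{-2\eta nH}\sim Q\,\Gamma(\beta+1)\,(2\eta n)^{-\beta}.
\end{equation}
\citet{velikanov2024} give a sharp theory of this kind for deterministic methods.

\citet{desa2026} carried \eqref{eq:gd} over to $n$ epochs of single-example SGD with the normalized (Kaczmarz) update. Their main theorem has three restrictions. The exponent must satisfy $\beta<1$. The empirical fourth moments of the data must obey a ``near-Wick'' condition. The examples must be sampled with replacement. They treat shuffling separately and only for isotropic Gaussian data, where $\beta=1/2$, and leave the general case as a conjecture.

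\begin{center}
\fbox{\parbox{0.93\linewidth}{This paper lifts all three restrictions. We obtain exact constants for every exponent, with and without replacement, and use them to settle the shuffling gap conjecture.}}
\end{center}

\paragraph{IID sampling without a moment closure.}
On any dataset, the test loss of SGD exceeds that of gradient descent by at most $2\eta/(2-\eta)$ times the training loss at half the time. Under a power law this is a relative error of $O(1/n)$, so \eqref{eq:gd} holds for SGD for every $\beta>0$. The fact that replaces the closure is that leverage scores never exceed one.

\paragraph{Shuffling without Gaussian data.}
A deterministic dataset has no asymptotic freeness to exploit, so we use only the randomness of the permutation. The order of the examples enters the dynamics through one skew-symmetric matrix. When the slow modes are spread over many examples, this matrix barely couples them to each other. An epoch of Single Shuffle then acts like gradient flow for time $2\eta/(2-\eta)$, while an epoch of IID sampling acts like time $\eta$.

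\paragraph{Summary of results: the gap and its limits.}
For data with bounded spectrum and a delocalized edge, the test losses at $\eta=1$ satisfy
\[
\frac{\text{IID}}{\text{Single Shuffle}}\to 2^\beta,
\qquad
\frac{\text{FlipFlop}}{\text{IID}}\to\Big(\frac{1+\nu}{3}\Big)^\beta .
\]
The second limit assumes that all examples have asymptotically the same curvature $\nu=u_i^\top Hu_i$. Isotropic Gaussian data have $\beta=1/2$ and $\nu=2$. This explains both the factor $\sqrt2$ and the tie between FlipFlop and IID found by \citet{desa2026}, and shows that neither is universal. On data made of clusters of near-duplicates, Single Shuffle is \emph{worse} than IID sampling, by a factor that can exceed $2^\beta$.

Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:iid} and~\ref{sec:shuffle} treat IID sampling and shuffling, and Section~\ref{sec:gap} the conjecture. Section~\ref{sec:examples} checks the hypotheses on examples, and Section~\ref{sec:discussion} lists what remains open. Complete proofs are in the appendices.

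\subsection{Related Work}

\paragraph{Power laws for SGD.}
The closest work is \citet{desa2026}, whose model we adopt. \citet{berthier2020} find the exponents of noiseless SGD by tracking the error in norms weighted by negative powers of the covariance. We borrow that idea in Lemma~\ref{lem:return}. Exact loss curves are known under invariance or delocalization assumptions \citep{paquette2021,paquette2022} and under a spectral approximation of the noise \citep{velikanov2023}. \citet{derezinski2026} prove the optimal worst-case rate for the last iterate of randomized Kaczmarz. The averaging process is a special case of that algorithm, and its concentration around the heat flow is known on tori and lattices \citep{sau2023,eide2024}.

\paragraph{Comparing sample orders.}
\citet{yun2021} conjectured that Single Shuffle contracts the expected iterate at least as fast as Random Reshuffle for well-conditioned factors, and \citet{peng2026} disproved it. \citet{kim2025} and \citet{liu2026} prove advantages of reshuffling over independent sampling. \citet{yu2026} give tight worst-case bounds for cyclic Kaczmarz, and show that it beats the randomized method for weakly correlated rows. These results concern contraction factors or worst-case bounds. They do not identify the constant of a power-law learning curve.

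\paragraph{Relaxation methods.}
A Kaczmarz epoch is a sweep of successive over-relaxation \citep{bjorck1979}. For consistently ordered matrices, the factor $2\eta/(2-\eta)$ follows from the eigenvalue relation of \citet{young1954}. We show that a random order produces the same factor without any such structure. \citet{oswald2015} study second moments of the triangular part of a randomly permuted matrix. Our bound on its higher moments uses the classical dyadic splitting of a triangular matrix, as in \citet{oswald1994}. Our counterexample is assembled from the equicorrelated matrices that \citet{sun2016} used to slow down cyclic coordinate descent.

\section{Background and Problem Setup}
\label{sec:setup}

Let $u_1,\dots,u_m\in\R^d$ be the normalized examples, so $\|u_i\|=1$, and let $U$ have rows $u_i^\top$. Put
\[
H=U^\top U,\qquad K=UU^\top .
\]
When $m=d$ and the raw examples have $\|x_i\|^2=d$, this $H$ is the matrix $X^\top X/m$ of \citet{desa2026}. We consider a consistent problem and shift its solution to $0$. A step on example $i$ is then
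\[
w\mapsto(I-\eta u_iu_i^\top)w ,
\]
with a fixed step size $\eta\in(0,2)$. An epoch is $m$ steps, and $\cA_t$ is the linear map applied by the first $\lfloor mt\rfloor$ steps. For an isotropic unit initialization, the test and training losses are
\[
L(t)=\frac1d\,\E\|\cA_t\|_F^2,\qquad T(t)=\frac1d\,\E\|U\cA_t\|_F^2 .
\]
These are the quantities $\frac1d\E\Tr S_n$ and $\frac1d\E\Tr(HS_n)$ of that paper. The data are deterministic, and expectations are over the sample order. Directions orthogonal to all examples never move, so one may replace $\R^d$ by the span of the data.

\subsection{Background: The Spectral Condition}

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$, and let $F(\lambda)$ be the fraction of them in $[0,\lambda]$. All limits are taken along a sequence of datasets and integer epoch counts $n\to\infty$.

\begin{assumption}[Power-law edge]\label{ass:edge}
There are constants $Q,\beta,C_0>0$ such that
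\[
n^\beta F(x/n)\to Qx^\beta\quad\text{for every }x>0,
\qquad
F(\lambda)\le C_0\lambda^\beta\quad\text{for }\lambda\ge1/n .
\]
\end{assumption}

This is a deterministic form of the subcritical regime: the power law is visible at scale $1/n$. Let $F_\infty$ be a distribution function with $F_\infty(\lambda)\sim Q\lambda^\beta$ at $0$. If $\sup|F-F_\infty|=O(1/d)$, the assumption holds whenever $n=o(d^{1/\beta})$. If $F\to F_\infty$ weakly, it holds whenever $n$ grows slowly enough with $d$. Our theorems therefore also cover the iterated limit in which $d\to\infty$ first.

For shuffling we need some information about eigenvectors. Let $P_\delta$ be the spectral projector of $K$ onto $[0,\delta]$.

\begin{assumption}[Delocalized edge]\label{ass:deloc}
We have $m=d$ and $\|K\|\le\Lambda$ for a constant $\Lambda$. For every $x>0$, the projector $P=P_{x/n}$ satisfies $\sum_iP_{ii}^2=o(\Tr P)$.
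\end{assumption}

The diagonal entries of $P$ have mean $O(n^{-\beta})$, and it is enough that the largest of them tends to zero. Bounded kurtosis is also enough. Indeed, suppose the unit eigenvectors $v_j$ of $K$ in this window satisfy $m\sum_iv_j(i)^4\le\kappa$. Then Cauchy--Schwarz gives
\[
\sum_iP_{ii}^2\le\kappa(\Tr P)^2/m=O(\kappa n^{-\beta})\Tr P .
\]
This kurtosis bound is the diagonal part of the near-Wick condition of \citet{desa2026}, imposed on the windows $[0,x/n]$. Here $\kappa$ may even grow, as long as $\kappa=o(n^\beta)$.

\subsection{Background: Sample Orders}

\emph{IID sampling} draws each index uniformly and independently. \emph{Random Reshuffle} (RR) uses a fresh uniform permutation in every epoch. \emph{Single Shuffle} (SS) keeps one uniform permutation throughout. \emph{FlipFlop} (FF), due to \citet{rajput2022}, alternates one uniform permutation with its reversal. If $A$ is the map of one pass, then $\cA_n=A^n$ for SS and $\cA_n=(A^\top A)^{n/2}$ for FF. Statements about FF are for even $n$.

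\subsection{The Technical Challenge}

The matrix $A$ is not normal, and its powers reuse the same randomness. The following standard form of a sweep \citep[cf.][]{bjorck1979} isolates the difficulty. Give the examples distinct labels $t_i\in[0,1]$ and visit them in increasing order of label. Independent uniform labels give a uniform permutation. Define
\[
a=\frac1\eta-\frac12,\qquad S_{ij}=\frac12K_{ij}\sgn(t_i-t_j).
\]
If a pass starts at $w$ and subtracts $c_iu_i$ at example $i$, then $c_i/\eta+\sum_{t_j<t_i}K_{ij}c_j=u_i^\top w$. Hence
\begin{equation}\label{eq:sweep}
A=I-U^\top M^{-1}U,\qquad M=aI+\tfrac12K+S .
\end{equation}
All dependence on the order is in the skew-symmetric matrix $S$. It is as large as the other terms of $M$, so it cannot be treated as a small perturbation in norm.

\subsection{Notation}

We write
\[
\tau=\eta(2-\eta),\qquad c_\beta=Q\,\Gamma(\beta+1),\qquad
\nu_i=u_i^\top Hu_i=\sum_jK_{ij}^2,\qquad \sigma_i^2=\frac{2\nu_i-1}{12},
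\]
and $\Sigma=\diag(\sigma_i^2)$. Note that $1\le\nu_i\le\|K\|$. The data are \emph{$\nu$-regular} if $\max_i|\nu_i-\nu|\to0$, and then $\sigma^2=(2\nu-1)/12$. For random matrices,
\[
Y\simeq Y'\quad\text{means}\quad\E\|Y-Y'\|_F^2=o(dn^{-\beta}).
\]
The norm $\|\cdot\|_p$ is the Schatten norm, and $\sim$ means that a ratio tends to one. Constants $c,C>0$ may depend on the fixed parameters, but never on $m$, $d$ or $n$.

\section{Main Result I: IID SGD for Every Dataset and Every Exponent}
\label{sec:iid}

\begin{theorem}[IID SGD without moment conditions]\label{thm:iid}
Fix $\eta\in(0,2)$, and let $L_{\mathrm{GD}}(t)=\frac1d\Tr(I-\eta H/m)^{2\lfloor mt\rfloor}$. For every dataset and every $t>0$,
\begin{equation}\label{eq:iid-finite}
0\le L_\iid(t)-L_{\mathrm{GD}}(t)\le\frac{2\eta}{2-\eta}\,T_\iid(t/2)\le\frac{8}{(2-\eta)^2\,t}\,L_\iid(t/4).
\end{equation}
Under Assumption~\ref{ass:edge} alone, with any $\beta>0$,
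\begin{align*}
L_\iid(n)&=L_{\mathrm{GD}}(n)\big(1+O(1/n)\big)\sim c_\beta\,(2\eta n)^{-\beta},\\
T_\iid(n)&\sim\frac{\beta}{\eta(2-\eta)}\,c_\beta\,(2\eta)^{-\beta}\,n^{-\beta-1}.
\end{align*}
\end{theorem}

The two asymptotics are the conclusions of the main theorem of \citet{desa2026}. Here they require no condition on fourth moments, on $\|H\|$ or on $m/d$, and $\beta\ge1$ is allowed.

\paragraph{Why no closure is needed.}
A step on example $i$ injects noise along $u_i$. Since $u_i^\top H^\dagger u_i\le1$, the vector $u_i$ has little weight on the slow modes. The squared norm of this noise, integrated over all later epochs, is at most $1/\tau$ times its initial value. The noise present at any time is thus controlled by the training loss, which is smaller than the test loss by a factor of order $n$. Appendix~\ref{app:iid} gives the proof.

\section{Main Result II: Exact Shuffling Constants for General Spectra}
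\label{sec:shuffle}

The next two theorems identify the whole map $\cA_n$, up to an error that is negligible next to its norm. In particular, the test constants hold in probability over the permutation as well as in mean. Table~\ref{tab:constants} collects the constants.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{\textbf{General $\eta$}}&\multicolumn{2}{c}{\textbf{$\eta=1$}}\\
\textbf{Method}&Test&Training&Test&Training\\
\midrule
IID&$\eta^{-\beta}$&$2\eta^{-\beta}/\tau$&$1$&$2$\\
Single Shuffle&$a^\beta$&$a^\beta(a+\sigma^2/a)$&$2^{-\beta}$&$2^{-\beta}(1+\nu)/3$\\
FlipFlop&$(a+\sigma^2/a)^\beta$&--&$((1+\nu)/3)^\beta$&--\\
\bottomrule
\end{tabular}
\caption{Test loss in units of $c_\beta(2n)^{-\beta}$ and training loss in units of $\beta c_\beta(2n)^{-\beta-1}$. Entries involving $\sigma$ or $\nu$ are for $\nu$-regular data.}
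\label{tab:constants}
\end{table}

\subsection{Single Shuffle Analysis}

\begin{theorem}[Single Shuffle]\label{thm:ss}
Under Assumptions~\ref{ass:edge} and~\ref{ass:deloc}, with any $\beta>0$ and $\eta\in(0,2)$, we have $A^n\simeq e^{-nH/a}$ and
\[
L_\sso(n)\sim c_\beta\Big(\frac a{2n}\Big)^\beta,\qquad
T_\sso(n)\sim\frac1d\sum_{i=1}^m\Big(1+\frac{\sigma_i^2}{a^2}\Big)u_i^\top e^{-2nH/a}u_i .
\]
For $\nu$-regular data, $T_\sso(n)\sim(1+\sigma^2/a^2)\,\beta c_\beta\,(a/(2n))^{\beta+1}$.
\end{theorem}

\subsection{FlipFlop Analysis}

\begin{theorem}[FlipFlop]\label{thm:ff}
Under the same assumptions,
\[
(A^\top A)^{n/2}\simeq e^{-nH_\ff},\qquad H_\ff=\sum_{i=1}^m\frac{a}{a^2+\sigma_i^2}\,u_iu_i^\top ,
\]
and $L_\ff(n)\sim\frac1d\Tr e^{-2nH_\ff}$. For $\nu$-regular data, $L_\ff(n)\sim c_\beta\big((a+\sigma^2/a)/(2n)\big)^\beta$.
\end{theorem}

So the test constant of Single Shuffle depends only on the spectral edge. FlipFlop behaves like gradient flow on reweighted data, in which examples that correlate strongly with others count for less.

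\subsection{A Comparison Principle: The Technical Engine}

Both theorems come from one statement. A perturbation of $M$ can be dropped, however large its norm, if it has bounded moments and nearly vanishes when compressed to the edge.

\begin{proposition}[Comparison]\label{prop:compare}
Let $m=d$ and $\|K\|\le\Lambda$, and let Assumption~\ref{ass:edge} hold. Let $B$ be a deterministic symmetric matrix, and let $Z$ be a random real matrix that is symmetric or skew-symmetric. Suppose that, with constants $b_0,b_1,C_p>0$:
\begin{enumerate}
\item[(H1)] $b_0I\preceq B\preceq b_1I$, and $y^\top(B+Z)y\ge b_0\|y\|^2$ for all $y\in\R^m$;
\item[(H2)] $\E\|ZY\|_p^p\le C_p\|Y\|_p^p$ for all even $p$ and all deterministic $Y$;
\item[(H3)] $P_{x/n}ZP_{x/n}\simeq0$ for every $x>0$.
\end{enumerate}
Put $M_0=B+K/2$, $M=M_0+Z$, $A_0=I-U^\top M_0^{-1}U$ and $A=I-U^\top M^{-1}U$. Then
\[
A^n\simeq A_0^n\simeq e^{-nU^\top B^{-1}U},\qquad
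\sqrt n\,UA^n\simeq\sqrt n\,MM_0^{-1}UA_0^n .
\]
\end{proposition}

The proof, in Appendix~\ref{app:compare}, writes $A^n$ as a contour integral of a high power of the resolvent. For SS we apply the proposition with $Z=S$. For FF the corresponding $Z$ is, up to terms that vanish at the edge, a multiple of $S^\top S-\E S^\top S$. Appendix~\ref{app:perm} proves the required estimates on $S$, and Appendix~\ref{app:shuffle} deduces the theorems.

\section{Main Result III: Resolving the Shuffling Gap Conjecture}
\label{sec:gap}

The Universal Shuffling Gap conjecture of \citet{desa2026} concerns all data with a power-law edge. It asserts that, at suitable step sizes, IID sampling and FlipFlop lose to Single Shuffle by a factor bounded away from $1$ in terms of $\beta$ alone. The same paper predicts that the factor is $\sqrt2$ for every $\beta$.

\begin{theorem}[The shuffling gap]\label{thm:gap}
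Under Assumptions~\ref{ass:edge} and~\ref{ass:deloc}, with any $\beta>0$ and $\eta\in(0,2)$,
\[
\frac{L_\iid(n)}{L_\sso(n)}\to\Big(\frac2{2-\eta}\Big)^\beta,\qquad
\liminf\frac{L_\ff(n)}{L_\sso(n)}\ge\Big(1+\frac1{12a^2}\Big)^\beta .
\]
Moreover $L_\rr(n)\le L_\ff(n)$, and $\liminf L_\rr(n)/L_\sso(n)\ge(1+c)^\beta$ for some $c=c(\eta,\Lambda)>0$.
\end{theorem}

At $\eta=1$ the first two constants are $2^\beta$ and $(4/3)^\beta$. This proves the conjectured gap under Assumption~\ref{ass:deloc}, and shows that the value $\sqrt2$ is special to $\beta=1/2$. The spectral condition alone does not suffice.

\begin{theorem}[Near-duplicates reverse the gap]\label{thm:counter}
For every $\beta>0$ and $\eta\in(0,2)$ there are datasets with $m=d$ and bounded $\|K\|$ that have the following property. Whenever $n\to\infty$ with $n^\beta=o(d)$, Assumption~\ref{ass:edge} holds and
\[
\liminf\frac{L_\sso(n)}{L_\iid(n)}>\Big(\frac2{2-\eta}\Big)^\beta>1 .
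\]
Every fixed order of these data has the same loss.
\end{theorem}

\citet{desa2026} also ask whether a better ordering exists. For $\beta<1$, no fixed order has a power-law bound with a smaller constant than the one in Theorem~\ref{thm:ss}, even if it is chosen with full knowledge of the data.

\begin{proposition}[Optimality among fixed orders]\label{prop:opt}
Let $m=d$, and let Assumption~\ref{ass:edge} hold with $\beta<1$. Choose any order for each dataset, with epoch map $A$. Suppose there are constants $C_*,k_0$ such that $\frac1d\|A^k\|_F^2\le C_*k^{-\beta}$ for all $k_0\le k\le n$. Then $C_*\ge c_\beta(a/2)^\beta$.
\end{proposition}

These three statements are proved in Appendix~\ref{app:gap}.

\section{Examples}
\label{sec:examples}

\subsection{Stationary Data}

Fix $\beta>0$. Let $K$ be the symmetric circulant matrix with eigenvalues $\gamma_d\,(2\min\{j,d-j\}/d)^{1/\beta}$ for $0\le j<d$, where $\gamma_d\to1+1/\beta$ is chosen to make the diagonal equal to one. Take $U=K^{1/2}$. Then $F(\lambda)=(\lambda/\gamma_d)^\beta+O(1/d)$ on $[0,\gamma_d]$. The matrices $P_\delta$ and $K^2$ are circulant, so their diagonals are constant. Both assumptions therefore hold throughout the range $n=o(d^{1/\beta})$, and the data are $\nu$-regular with $\nu=(\beta+1)^2/(\beta(\beta+2))$. In particular, every value of the gap $2^\beta$ occurs.

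\subsection{Anisotropic Gaussian Data}

\begin{proposition}\label{prop:gauss}
Let $x_1,\dots,x_d$ be independent $\mathcal N(0,\mathsf C)$ vectors with $\Tr\mathsf C=d$, $\|\mathsf C\|=O(1)$ and $\frac1d\Tr\mathsf C^2\to s$. Let $u_i=x_i/\|x_i\|$, and fix a sequence $n=n_d\to\infty$. Almost surely, the data are $(1+s)$-regular and Assumption~\ref{ass:edge} implies Assumption~\ref{ass:deloc}.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. At $\eta=1$, FlipFlop is thus strictly worse than IID sampling on such data as soon as $s>1$.

The isotropic case gives an independent check. There $\beta=1/2$, $c_\beta=1/\sqrt\pi$ and $\sigma^2=1/4$. Since $a+1/(4a)=2/\tau-1$, Table~\ref{tab:constants} gives
\[
L_\sso\sim\sqrt{\frac{1/\eta-1/2}{2\pi n}},\qquad
L_\ff\sim\sqrt{\frac{1/\tau-1/2}{\pi n}},\qquad
T_\sso\big|_{\eta=1}\sim\frac{n^{-3/2}}{8\sqrt\pi}.
\]
All three agree with the constants that \citet{desa2026} obtained from free probability and Stieltjes transforms.

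\section{Discussion}
\label{sec:discussion}

\subsection{Summary of Contributions}

For IID sampling, the eigenvalues at the edge determine both learning curves to leading order, on every dataset. For Single Shuffle they determine the test loss once the spectrum is bounded and the edge is delocalized. At $\eta=1$, Single Shuffle then needs half as many epochs as IID sampling to reach a given test loss. This factor of two in time is what does not depend on $\beta$.

\subsection{Limitations}

The shuffling theorems assume a bounded spectrum and a square data matrix. Passing to the span of the data covers linearly independent examples with $m<d$, but overdetermined systems are not covered. For shuffling we obtain leading terms only, whereas \citet{desa2026} give further terms for isotropic Gaussian data. We do not evaluate the training constant of FlipFlop, and for Random Reshuffle we prove only bounds.

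\subsection{Open Problems}

\begin{enumerate}
\item \textbf{Outliers.} How fast may $\|K\|$ grow before Theorem~\ref{thm:ss} fails?
\item \textbf{Better orders.} Does Proposition~\ref{prop:opt} extend to $\beta\ge1$, or to orders that change between epochs?
\item \textbf{Mini-batches.} How does the factor $2/(2-\eta)$ depend on the batch size?
\end{enumerate}

\appendix

\section{Sums over a Power-Law Edge}
\label{app:edge}

We record the standard Abelian estimates in the form we need.

\begin{lemma}\label{lem:edge}
Let Assumption~\ref{ass:edge} hold.
\begin{enumerate}
\item[(a)] For fixed $r\ge0$ and $c>0$, we have $\frac1d\sum_j(t\lambda_j)^re^{-ct\lambda_j}\le Ct^{-\beta}$ for $0<t\le2n$.
\item[(b)] For fixed $r>\beta$, and all $\eps\ge1/n$ and $y\ge1$,
\[
\sum_j(1+\lambda_j/\eps)^{-r}\le Cd\eps^\beta,\qquad
\sum_{\lambda_j>y\eps}(1+\lambda_j/\eps)^{-r}\le Cd\eps^\beta y^{\beta-r}.
\]
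\item[(c)] Let $\phi_n\ge0$ converge locally uniformly on $[0,\infty)$ to a continuous $\phi$. Then
\[
\liminf\frac{n^\beta}d\sum_j\phi_n(n\lambda_j)\ge Q\beta\int_0^\infty\phi(x)x^{\beta-1}\,dx .
\]
If also $\phi_n(n\lambda_j)\le Ce^{-cn\lambda_j}$ for all $j$, the sums converge to the right side.
\end{enumerate}
In particular, for fixed $s>0$,
\begin{equation}\label{eq:laplace}
\tfrac1d\Tr e^{-snH}\sim c_\beta(sn)^{-\beta},\qquad
\tfrac1d\Tr\big(He^{-snH}\big)\sim\beta c_\beta(sn)^{-\beta-1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $F(\lambda)\le C_0\max\{\lambda,1/n\}^\beta$ for all $\lambda$. Parts (a) and (b) follow by splitting the spectrum at the points $2^k/t$ and $2^ky\eps$, $k\ge0$, respectively. For (c), the distribution functions of the measures $\frac{n^\beta}d\sum_j\delta_{n\lambda_j}$ converge to $Qx^\beta$. This gives convergence of the part of the sum with $n\lambda_j\le x$, for each $x$. The rest is nonnegative. Under the domination it contributes at most $Ce^{-cx/2}$, by (a). Let $x\to\infty$.
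\end{proof}

\section{IID Sampling: Proof of Theorem~\ref{thm:iid}}
\label{app:iid}

Let $D_k=I-\eta u_{i_k}u_{i_k}^\top$ be the $k$th step. It is a contraction with mean $\bar D=I-\eta H/m$. Put $Y_k=D_k\cdots D_1$, with $Y_0=I$, and define
\[
f_k=\E\|Y_k\|_F^2,\qquad h_k=\E\|UY_k\|_F^2,\qquad r_i(k)=\E\|Y_ku_i\|^2 .
\]
The steps are symmetric and i.i.d., so $Y_k^\top$ has the same law as $Y_k$. Hence $r_i(k)=\E\|Y_k^\top u_i\|^2$ and $h_k=\sum_ir_i(k)$. Each $r_i$ is nonincreasing, and therefore so is $h$. Finally, $\E\|D_kw\|^2=\|w\|^2-\frac\tau mw^\top Hw$. This gives the trace decrement identity of \citet{desa2026},
\begin{equation}\label{eq:decrement}
f_k-f_{k+1}=\frac\tau m\,h_k .
\end{equation}

\begin{lemma}\label{lem:return}
For every $i$, we have $\sum_{k\ge0}r_i(k)\le m/\tau$.
\end{lemma}

\begin{proof}
The numbers $\ell_j=u_j^\top H^\dagger u_j$ are the diagonal entries of the projector $UH^\dagger U^\top$, so $\ell_j\le1$. For $w$ in the span of the data,
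\begin{align*}
\E\,(D_kw)^\top H^\dagger(D_kw)
&=w^\top H^\dagger w-\frac{2\eta}m\|w\|^2+\frac{\eta^2}m\sum_j\ell_j(u_j^\top w)^2\\
&\le w^\top H^\dagger w-\frac{2\eta}m\|w\|^2+\frac{\eta^2}mw^\top Hw .
\end{align*}
Thus $\Psi(w)=w^\top H^\dagger w+\frac{\eta^2}\tau\|w\|^2$ satisfies $\E\Psi(D_kw)\le\Psi(w)-\frac{2\eta}m\|w\|^2$. Sum this along the trajectory started at $u_i$, and use $\Psi(u_i)\le2/(2-\eta)$.
\end{proof}

\paragraph{Step 1: the finite-time bound.}
The terms of
\[
Y_k-\bar D^k=\sum_{s=0}^{k-1}\bar D^{k-1-s}(D_{s+1}-\bar D)Y_s
\]
are martingale differences. Bound the conditional variance of each by the second moment of $\eta\bar D^{k-1-s}u_{i_{s+1}}u_{i_{s+1}}^\top Y_s$. This gives
\[
0\le f_k-\Tr\bar D^{2k}=\E\|Y_k-\bar D^k\|_F^2\le\frac{\eta^2}m\sum_i\sum_{s=0}^{k-1}\|\bar D^{k-1-s}u_i\|^2\,r_i(s).
\]
By Jensen's inequality, $\|\bar D^ju_i\|^2\le r_i(j)$. One of $s$ and $k-1-s$ is at least $\lfloor k/2\rfloor$. By monotonicity and Lemma~\ref{lem:return}, the inner sum is therefore at most $\frac{2m}\tau r_i(\lfloor k/2\rfloor)$. Hence
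\[
f_k-\Tr\bar D^{2k}\le\frac{2\eta}{2-\eta}\,h_{\lfloor k/2\rfloor}.
\]
Take $k=\lfloor mt\rfloor$. Summing \eqref{eq:decrement} over the indices from $\lfloor mt/4\rfloor$ to $\lfloor mt/2\rfloor$, of which there are at least $mt/4$, gives $T(t/2)\le4L(t/4)/(\tau t)$. This proves \eqref{eq:iid-finite}.

\paragraph{Step 2: test loss.}
We have $\lambda_j\le\Tr H=m$, and $(1-\eta y)^2\le1-\tau y$ for $y\in[0,1]$. So for $t\ge1$ the $j$th term of $L_{\mathrm{GD}}(t)$ is at most $e^{-\tau t\lambda_j/2}/d$. Lemma~\ref{lem:edge} gives
\[
L_{\mathrm{GD}}(t)\le Ct^{-\beta}\quad(1\le t\le2n),\qquad
n^\beta L_{\mathrm{GD}}(sn)\to c_\beta(2\eta s)^{-\beta}\quad(s>0).
\]
Let $\Theta=\sup_{0<t\le2n}t^\beta L(t)$, which is finite since $L\le1$, and let $t_0=16\cdot4^\beta/(2-\eta)^2$. For $t\le t_0$ we have $t^\beta L(t)\le t_0^\beta$. For $t_0<t\le2n$, \eqref{eq:iid-finite} gives $t^\beta L(t)\le C+\Theta/2$. Thus $\Theta=O(1)$. A second use of \eqref{eq:iid-finite} gives
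\[
L(sn)=L_{\mathrm{GD}}(sn)+O(n^{-\beta-1})\qquad(1/2\le s\le2).
\]

\paragraph{Step 3: training loss.}
For $0<s<1/2$, \eqref{eq:decrement} and the monotonicity of $h$ give
\[
L(n)-L((1+s)n)\le\tau sn\,T(n)\le L((1-s)n)-L(n).
\]
Multiply by $n^\beta/s$, let $n\to\infty$ using Step 2, and then let $s\to0$. This shows $\tau n^{\beta+1}T(n)\to\beta c_\beta(2\eta)^{-\beta}$. \qed

\section{The Comparison Principle: Proof of Proposition~\ref{prop:compare}}
\label{app:compare}

\paragraph{Step 1: preliminaries.}
By (H1), $M$ is invertible. With $y=M^{-1}Uw$ we have
\begin{equation}\label{eq:energy}
\|Aw\|^2=\|w\|^2-2y^\top My+y^\top Ky=\|w\|^2-2y^\top(B+Z)y ,
\end{equation}
so $A$ is a contraction. Put $H_B=U^\top B^{-1}U$. Its eigenvalues satisfy $\lambda_j/b_1\le g_j\le\lambda_j/b_0$. The matrix $A_0=(I-H_B/2)(I+H_B/2)^{-1}$ is symmetric, with eigenvalues $\mu_j=(1-g_j/2)/(1+g_j/2)$. The $g_j$ are bounded, so $|\mu_j|\le e^{-c\lambda_j}$ and $|\mu_j-e^{-g_j}|\le C\lambda_j^3$. Therefore
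\begin{equation}\label{eq:pade}
|\mu_j^n-e^{-ng_j}|\le Cn\lambda_j^3e^{-cn\lambda_j},
\end{equation}
and Lemma~\ref{lem:edge}(a) gives $A_0^n\simeq e^{-nH_B}$.

\paragraph{Step 2: resolvents.}
For complex $z$ with $|z|<1$, let $\omega=\frac1{1-z}-\frac12$, which has positive real part. Define
\[
G=(B+Z+\omega K)^{-1},\qquad R=(1-z)(I-zA)^{-1},
\]
and define $G_0,R_0$ in the same way with $Z=0$. By (H1), $\|G\|\le1/b_0$. Since $G^{-1}=M+\frac z{1-z}K$, the Woodbury identity gives
\begin{equation}\label{eq:woodbury}
R=I-\frac z{1-z}U^\top GU,\qquad UR=MGU ,
\end{equation}
and likewise for $R_0$, $G_0$, $M_0$.

From now on $n\ge2$ and $z=(1-1/n)e^{\mathrm i\theta}$ with $|\theta|\le\pi$. Put $\eps=|1-z|$. Then $\eps\ge1/n$, $\eps\asymp1/n+|\theta|$ and $1/\eps\le|\omega|+1/2$. Define
\[
W=(I+K/\eps)^{-1/2},\qquad\Phi=W^{-1}G_0W^{-1}.
\]
We have $\|W\|\le1$ and $\|WU\|^2\le\eps$. Because $\operatorname{Re}\omega>0$, every complex vector $y$ satisfies
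\[
|y^*(B+\omega K)y|\ge\max\{y^*By,\ |\omega|\,y^*Ky\}\ge c\,y^*(I+K/\eps)y .
\]
The last step uses $\|K\|\le\Lambda$. Replacing $y$ by $Wy$ shows that $|y^*\Phi^{-1}y|\ge c\|y\|^2$, so $\|\Phi\|\le C$.

For a random matrix $Y$, set
\[
\|Y\|_{(p)}=\Big(\frac{\E\|Y\|_p^p}{d\eps^\beta}\Big)^{1/p}.
\]
These norms obey H\"older's inequality: $\|Y_1Y_2\|_{(p)}\le\|Y_1\|_{(p_1)}\|Y_2\|_{(p_2)}$ when $1/p=1/p_1+1/p_2$. The matrix $R_0$ is normal. Its eigenvalues $(1+g_j/2)/(1+\omega g_j)$ have modulus at most $C(1+\lambda_j/\eps)^{-1}$. So Lemma~\ref{lem:edge}(b) and (H2) give, for every even $p>2\beta$,
\begin{equation}\label{eq:bounded}
\|W\|_{(p)}+\|ZW\|_{(p)}+\|WZ\|_{(p)}+\|MW\|_{(p)}+\|R_0\|_{(p)}\le C .
\end{equation}

\paragraph{Step 3: the weighted perturbation is small.}
Call a function of $(n,\theta)$ \emph{negligible} if it is bounded and, for each fixed $x\ge1$, tends to zero uniformly on $\{\eps\le x/n\}$. Let $V=WZW$. We claim that $\|V\|_{(p)}$ is negligible for every even $p>2\beta$.

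It is bounded by \eqref{eq:bounded}. Suppose $\eps\le x/n$, fix $y\ge1$, and let $P=P_{xy/n}$. Then
\[
V=W(PZP)W+(I-P)WZW+PWZW(I-P).
\]
By (H2), $Z^\top=\pm Z$ and Lemma~\ref{lem:edge}(b), the last two terms have norm at most $C\|W(I-P)\|_{(p)}\le Cy^{\beta/p-1/2}$. For the first term, Cauchy--Schwarz gives
\[
\E\|PZP\|_p^p\le\big(\E\|PZP\|_2^2\big)^{1/2}\big(\E\|ZP\|_{2p-2}^{2p-2}\big)^{1/2}=o(dn^{-\beta}).
\]
Here we used (H3), (H2) and $\Tr P=O(dn^{-\beta})$. Since $\eps\ge1/n$, the first term tends to zero in $\|\cdot\|_{(p)}$. Letting $n\to\infty$ and then $y\to\infty$ proves the claim.

\paragraph{Step 4: the resolvents are close.}
Iterating the identities $G=G_0-GZG_0=G_0-G_0ZG$ yields
\[
G-G_0=-G_0ZG_0+G_0ZG_0ZG_0-G_0ZG_0ZGZG_0=W\Delta W,
\]
where
\[
\Delta=-\Phi V\Phi+\Phi V\Phi V\Phi-\Phi V\Phi\,(WZ)\,G\,(ZW)\,\Phi .
\]
Every term contains $V$, and $\Phi$ and $G$ are bounded in operator norm. By H\"older's inequality, \eqref{eq:bounded} and Step 3, $\|\Delta\|_{(p)}$ is negligible for every even $p>2\beta$. By \eqref{eq:woodbury} and $\|WU\|^2\le\eps$, we get $\|R-R_0\|_{(p)}\le\|\Delta\|_{(p)}$. In particular $\|R\|_{(p)}\le C$.

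Fix an integer $q\ge\beta+2$, and let $\psi(\theta)=\|\Delta\|_{(2q)}+\|\Delta\|_{(4q)}$, which is negligible. Telescoping, with all $q$ factors measured in $\|\cdot\|_{(2q)}$, gives
\begin{equation}\label{eq:test-res}
\|R^q-R_0^q\|_{(2)}\le C\psi .
\end{equation}
By the second identity in \eqref{eq:woodbury},
\[
UR^q-MM_0^{-1}UR_0^q=(MW)\Delta(WU)R^{q-1}+(MW)\Phi(WU)(R^{q-1}-R_0^{q-1}).
\]
In the first term, use the exponent $4q$ for $MW$ and $\Delta$. Bound $WU$ and $\Phi$ in operator norm, and use the exponent $2q$ for all remaining factors. This gives
\begin{equation}\label{eq:train-res}
\|UR^q-MM_0^{-1}UR_0^q\|_{(2)}\le C\sqrt\eps\,\psi .
\end{equation}

\paragraph{Step 5: coefficient extraction.}
Cauchy's formula for $(I-zA)^{-q}$ reads
\[
\binom{n+q-1}{q-1}A^n=\frac1{2\pi}\int_{-\pi}^{\pi}z^{-n}(1-z)^{-q}R^q\,d\theta ,
\]
and the same holds for $A_0$ and $R_0$. We have $|z|^{-n}\le4$. Minkowski's inequality, \eqref{eq:test-res} and the substitution $\theta=t/n$ give
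\begin{align*}
\big(\E\|A^n-A_0^n\|_F^2\big)^{1/2}
&\le Cn^{1-q}\int_{-\pi}^\pi\eps^{-q}(d\eps^\beta)^{1/2}\psi(\theta)\,d\theta\\
&\le C(dn^{-\beta})^{1/2}\int_{-\pi n}^{\pi n}(1+|t|)^{\beta/2-q}\,\psi(t/n)\,dt .
\end{align*}
The last integral tends to zero by dominated convergence, so $A^n\simeq A_0^n$. For $\sqrt n\,(UA^n-MM_0^{-1}UA_0^n)$, use \eqref{eq:train-res} instead. The integrand gains a factor $\sqrt{n\eps}\le C(1+|t|)^{1/2}$. It is still dominated by an integrable function, because $q\ge\beta+2$. \qed

\section{The Skew Part of a Random Order}
\label{app:perm}

In this appendix the labels $t_i$ are independent and uniform, and $\|K\|\le\Lambda$. Necessarily $\Lambda\ge1$. Constants depend only on $\Lambda$ and on the order of the moment.

\begin{lemma}[First two moments]\label{lem:second}
We have $\E S=0$ and
\[
\E S^\top S=\tfrac1{12}(K-I)^2+\tfrac16\diag(\nu_i-1)=\Sigma+\tfrac1{12}(K^2-2K).
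\]
\end{lemma}

\begin{proof}
The first claim holds by symmetry. For $j\notin\{i,k\}$, the mean of $\sgn(t_j-t_i)\sgn(t_j-t_k)$ is $\E(2t_j-1)^2=1/3$ if $i\ne k$, and $1$ if $i=k$. So the $(i,k)$ entry of $\E S^\top S$ is that of $(K-I)^2$, multiplied by $1/12$ off the diagonal and by $1/4$ on it. The diagonal entries of $(K-I)^2$ are $\nu_i-1$.
\end{proof}

\begin{lemma}[All moments]\label{lem:moments}
For every integer $s\ge1$, we have $\E(S^\top S)^s\preceq C_sI$. Consequently, for even $p$ and deterministic $Y$,
\[
\E\|SY\|_p^p+\E\|S^2Y\|_p^p\le C_p'\|Y\|_p^p .
\]
\end{lemma}

\begin{proof}
Let $\cF_k$ be generated by the first $k$ binary digits of all the labels. Call two indices \emph{$k$-close} if their labels share these digits. Let $S_l$ keep the entries of $S$ whose labels first differ at digit $l$, so that $S=\sum_{l\ge1}S_l$ almost surely. The matrix $S_l$ is $\cF_l$-measurable. It is block diagonal over the classes of $(l-1)$-close indices. Each block has the form $\frac12\big(\begin{smallmatrix}0&-E^\top\\E&0\end{smallmatrix}\big)$, with $E$ a submatrix of $K$. Hence $\|S_l\|\le\Lambda/2$.

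Let $l>k$, let $y$ be an $\cF_k$-measurable vector, and put $r=2^{k-l}$. Conditionally on $\cF_k$ and $t_i$,
\[
(S_ly)_i=\pm\frac12\sum_jK_{ij}y_j\xi_j .
\]
The sum runs over the $j\ne i$ that are $k$-close to $i$, the sign is fixed, and the $\xi_j$ are independent Bernoulli$(r)$ variables. Let $N_k$ keep the entries of $K-I$ at $k$-close pairs. It is a block-diagonal part of $K-I$, so $\|N_k\|\le\Lambda$. Adding squared means and variances gives
\[
\E\big[\|S_ly\|^2\mid\cF_k\big]\le\frac14\Big(r^2\|N_ky\|^2+r\sum_j\nu_jy_j^2\Big)\le\Lambda^22^{k-l}\|y\|^2 .
\]
Together with the norm bound, this shows that for all $l$ and $k$ the left side is at most $\Lambda^22^{k-\max\{k,l\}}\|y\|^2$.

Now let $y$ be deterministic, and apply this bound to one factor at a time, with $k$ the largest level used so far. The exponents telescope, and
\[
\E\|S_{l_s}\cdots S_{l_1}y\|^2\le\Lambda^{2s}\,2^{-\max_jl_j}\,\|y\|^2 .
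\]
At most $k^s$ tuples have maximum $k$. By Minkowski's inequality,
\[
(\E\|S^sy\|^2)^{1/2}\le\Lambda^s\|y\|\sum_{k\ge1}k^s2^{-k/2}.
\]
Since $S$ is skew-symmetric, $\|S^sy\|^2=y^\top(S^\top S)^sy$. This proves the first claim.

The inequality of \citet{lieb1976} states that $\Tr(Y^*DY)^s\le\Tr\big(D^s(YY^*)^s\big)$ for $D\succeq0$ and $s\ge1$. Apply it with $s=p/2$ and $D=S^\top S$ or $D=(S^\top S)^2$, and take expectations.
\end{proof}

\begin{lemma}[Compression to the edge]\label{lem:compress}
Let $P=P_\delta$ with $\delta\le1$, and let $\chi=\sum_iP_{ii}^2$. Then
\[
\E\|PSP\|_F^2\le C\chi,\qquad\E\|P(S^2-\E S^2)P\|_F^2\le C\sqrt{\chi\Tr P}.
\]
\end{lemma}

\begin{proof}
Let $e_i$ be the coordinate vectors, $s_i=Se_i$ and $\kappa_i=\sum_jK_{ij}^2P_{jj}$. The symmetric nonnegative matrix $(K_{ij}^2)$ has row sums $\nu_i\le\Lambda$, so $\sum_i\kappa_i^2\le\Lambda^2\chi$.

Given $t_i$, the signs $\sgn(t_j-t_i)$ for $j\ne i$ are independent with mean $1-2t_i$. Thus
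\[
2Ps_i=(1-2t_i)P(K-I)e_i+\sum_{j\ne i}\zeta_j ,
\]
where the vectors $\zeta_j$ are conditionally independent and centered, with $\|\zeta_j\|^2\le4K_{ij}^2P_{jj}$. The first term has squared norm at most $P_{ii}\le\kappa_i$. Expanding the fourth power gives $\E\|\sum_j\zeta_j\|^4\le3(4\kappa_i)^2$. Therefore
\begin{equation}\label{eq:fourth}
\sum_i\E\|Ps_i\|^4\le C\chi .
\end{equation}

We use the Efron--Stein inequality \citep[Theorem~3.1]{boucheron2013} entrywise, in the following form. If $Y$ is a bounded matrix function of the labels, and $Y^{(i)}$ is one that does not depend on $t_i$, then $\E\|Y-\E Y\|_F^2\le\sum_i\E\|Y-Y^{(i)}\|_F^2$. Let $S^{(i)}$ be $S$ with row and column $i$ set to zero. It does not depend on $t_i$. Using $e_i^\top s_i=0$, we find
\begin{align*}
S-S^{(i)}&=s_ie_i^\top-e_is_i^\top,\\
S^2-(S^{(i)})^2&=S^2e_ie_i^\top+e_ie_i^\top S^2-s_is_i^\top+\|s_i\|^2e_ie_i^\top .
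\end{align*}
The first line, Cauchy--Schwarz and \eqref{eq:fourth} give $\E\|PSP\|_F^2\le4\sum_iP_{ii}\,\E\|Ps_i\|^2\le C\chi$.

Put $\alpha_i=\E\|PS^2e_i\|^2$. Since $\|s_i\|^2\le\Lambda/4$, the second line gives
\[
\E\|P(S^2-\E S^2)P\|_F^2\le C\sum_i\big(P_{ii}\alpha_i+\E\|Ps_i\|^4+P_{ii}^2\big).
\]
By Lemma~\ref{lem:moments}, $\alpha_i\le C$ and $\sum_i\alpha_i=\E\|S^2P\|_F^2\le C\Tr P$. So $\sum_iP_{ii}\alpha_i\le C\sqrt{\chi\Tr P}$. The other two sums are at most $C\chi$, and $\chi\le\Tr P$.
\end{proof}

\section{Single Shuffle and FlipFlop}
\label{app:shuffle}

\subsection{Proof of Theorem~\ref{thm:ss}}

By \eqref{eq:sweep}, the epoch map has the form required in Proposition~\ref{prop:compare}, with $B=aI$ and $Z=S$. Condition (H1) holds because $S$ is skew-symmetric. Condition (H2) is Lemma~\ref{lem:moments}. Condition (H3) follows from Lemma~\ref{lem:compress} and Assumption~\ref{ass:deloc}. Hence $A^n\simeq e^{-nH/a}$. The test loss follows from \eqref{eq:laplace} and the triangle inequality.

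For the training loss, let $v_j$ be orthonormal eigenvectors of $K$, with eigenvalues $\lambda_j$. We have $MM_0^{-1}v_j=v_j+Sv_j/(a+\lambda_j/2)$ and $v_j^\top Sv_j=0$. Also, $A_0$ is a function of $H$, with eigenvalues $\mu_j$. Therefore
\[
\E\|MM_0^{-1}UA_0^n\|_F^2=\sum_j\lambda_j\mu_j^{2n}\Big(1+\frac{\E\|Sv_j\|^2}{(a+\lambda_j/2)^2}\Big).
\]
By Lemma~\ref{lem:second}, the bracket is $1+v_j^\top\Sigma v_j/a^2+O(\lambda_j)$. By \eqref{eq:pade} and Lemma~\ref{lem:edge}(a), the sum is then
\[
\Tr\big[(I+\Sigma/a^2)\,Ue^{-2nH/a}U^\top\big]+O(dn^{-\beta-2}).
\]
This trace is $d$ times the expression claimed for $T_\sso(n)$, and it has order $dn^{-\beta-1}$ by \eqref{eq:laplace}. The last conclusion of Proposition~\ref{prop:compare} transfers the asymptotic to $\E\|UA^n\|_F^2$. The $\nu$-regular case follows from \eqref{eq:laplace}. \qed

\subsection{Proof of Theorem~\ref{thm:ff}}

With $A$ and $M$ as in \eqref{eq:sweep}, identity \eqref{eq:energy} says that $A^\top A=I-2a\,U^\top(MM^\top)^{-1}U$. Put $J=K/2+S$. Then $MM^\top=a^2I+aK+JJ^\top$, so
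\[
A^\top A=I-U^\top\big(B+\tfrac12K+Z\big)^{-1}U,\qquad
B=\frac{a^2I+\Sigma}{2a},\qquad Z=\frac{JJ^\top-\Sigma}{2a}.
\]
Both $B$ and $B+Z$ are at least $(a/2)I$, and $B$ is bounded, so (H1) holds. Expanding $JJ^\top$ and using Lemma~\ref{lem:second} gives
\begin{align*}
2aZ&=\tfrac14K^2+\tfrac12(SK-KS)-S^2-\Sigma\\
&=\tfrac13K^2-\tfrac16K+\tfrac12(SK-KS)-(S^2-\E S^2).
\end{align*}
The first line and Lemma~\ref{lem:moments} give (H2). For (H3), compress the second line by $P=P_{x/n}$. The projector commutes with $K$, and $\|KP\|\le x/n$. So the terms containing $K$ have expected squared Frobenius norm $O(n^{-2}\Tr P)$. The last term is handled by Lemma~\ref{lem:compress} and Assumption~\ref{ass:deloc}.

Both assumptions remain true with $n/2$ in place of $n$. Proposition~\ref{prop:compare} therefore gives
\[
(A^\top A)^{n/2}\simeq e^{-(n/2)U^\top B^{-1}U}=e^{-nH_\ff}.
\]
Finally,
\begin{equation}\label{eq:ff-sandwich}
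\frac{a}{a^2+\max_i\sigma_i^2}\,H\preceq H_\ff\preceq\frac a{a^2+\min_i\sigma_i^2}\,H .
\end{equation}
By monotonicity of eigenvalues and \eqref{eq:laplace}, $\frac1d\Tr e^{-2nH_\ff}$ has order $n^{-\beta}$, with the stated constant in the $\nu$-regular case. The triangle inequality completes the proof. \qed

\section{The Shuffling Gap}
\label{app:gap}

We use the following identity twice. If $Y\succ0$ and $S$ is skew-symmetric, then
\begin{equation}\label{eq:sympart}
\tfrac12\big[(Y+S)^{-1}+(Y-S)^{-1}\big]=(Y+S)^{-1}Y(Y-S)^{-1}=(Y+S^\top Y^{-1}S)^{-1}\preceq Y^{-1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gap}}

The first limit follows from Theorems~\ref{thm:iid} and~\ref{thm:ss}, since $1/(a\eta)=2/(2-\eta)$. The FlipFlop bound follows from Theorem~\ref{thm:ff}, \eqref{eq:ff-sandwich} and $\sigma_i^2\ge1/12$.

\paragraph{Random Reshuffle: upper bound.}
Let $A_1,\dots,A_n$ be independent copies of $A$. H\"older's inequality and the AM--GM inequality give
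\[
\|A_n\cdots A_1\|_F^2\le\prod_{k=1}^n\|A_k\|_{2n}^2\le\frac1n\sum_{k=1}^n\Tr(A_k^\top A_k)^n .
\]
Taking expectations gives $L_\rr(n)\le L_\ff(n)$.

\paragraph{Random Reshuffle: lower bound.}
Let $M_0=aI+K/2$ and $N=M_0+S^\top M_0^{-1}S$. Reversing the order changes $S$ to $-S$, so \eqref{eq:sympart} gives $\E M^{-1}=\E N^{-1}$. Call this positive definite matrix $\bar M^{-1}$.

Let $v$ be a unit vector in the range of $P_{1/2}$. The random vector $y=N^{-1}\bar Mv$ has mean $v$. Write $y=v+\xi$ and $\mathcal E=\E\|\xi\|^2+\E\|Sy\|^2$. Then
\[
v^\top\bar Mv=\E\,y^\top Ny=v^\top M_0v+\E\,\xi^\top M_0\xi+\E\,(Sy)^\top M_0^{-1}Sy\ge a+c\,\mathcal E .
\]
On the other hand, Lemmas~\ref{lem:second} and~\ref{lem:moments} give
\[
\tfrac1{48}\le\E\|Sv\|^2=\E\langle Sv,Sy\rangle-\E\langle S^\top Sv,\xi\rangle\le C\sqrt{\mathcal E}.
\]
Hence $v^\top\bar Mv\ge a'$ for a constant $a'>a$ that depends only on $\eta$ and $\Lambda$.

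The matrix $U^\top\bar M^{-1}U$ has the same eigenvalues as $\bar M^{-1/2}K\bar M^{-1/2}$. By the Courant--Fischer theorem for the quotient $v^\top Kv/v^\top\bar Mv$, its $j$th smallest eigenvalue lies in $[0,\lambda_j/a']$ whenever $\lambda_j\le1/2$. Jensen's inequality and the independence of the epochs now give
\[
L_\rr(n)\ge\frac1d\Tr(\E A)^{2n}\ge\frac1d\sum_{\lambda_j\le\min\{1/2,\,a\}}(1-\lambda_j/a')^{2n}\sim c_\beta\Big(\frac{a'}{2n}\Big)^\beta ,
\]
by Lemma~\ref{lem:edge}(c). Compare with Theorem~\ref{thm:ss}. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

\paragraph{Step 1: the data.}
Fix a cluster size $k\ge2$, and let $d=kb$ with $b\to\infty$. Take $U=K^{1/2}$, where $K$ is block diagonal with $k\times k$ blocks
\[
K(\eps_j)=(1-\eps_j)\mathbf 1\mathbf 1^\top+\eps_jI,\qquad\eps_j=(j/b)^{1/\beta},\qquad1\le j\le b .
\]
Each block has unit diagonal. It has the eigenvalue $\eps_j$ with multiplicity $k-1$, and one eigenvalue in $[1,k]$. For $\lambda<1$ this gives $F(\lambda)=\frac{k-1}{kb}\lfloor b\lambda^\beta\rfloor$. So Assumption~\ref{ass:edge} holds with $Q=(k-1)/k$ whenever $n^\beta=o(d)$. Different blocks do not interact, and each block is invariant under permutations. All orders therefore have the same loss, and we use the natural one.

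\paragraph{Step 2: the slow eigenvalues of a block.}
As $\eps\to0$, the skew matrix of the block $K(\eps)$ tends to $S^0$, where $S^0_{ij}=\frac12\sgn(i-j)$. Let $\zeta=e^{2\pi\mathrm il/k}$ with $1\le l<k$, and let $v=(\zeta^j)_{j=1}^k$. The entries of $v$ sum to zero, so
\[
(S^0v)_i=\sum_{j<i}\zeta^j+\frac{\zeta^i}2=\frac{\zeta+1}{2(\zeta-1)}\,\zeta^i-\frac\zeta{\zeta-1}.
\]
The last term does not depend on $i$. The compression $S_\perp$ of $S^0$ to $\mathbf 1^\perp$ therefore has eigenvalues $-\mathrm is_l$, where $s_l=\frac12\cot(\pi l/k)$.

By \eqref{eq:sweep}, the eigenvalues of the epoch map of the block are the numbers $1-\eps y$ with $\det(K(\eps)-\eps yM)=0$. Work in an orthonormal basis that starts with $\mathbf 1/\sqrt k$, and divide the last $k-1$ rows by $\eps$. As $\eps\to0$,
\[
\eps^{-(k-1)}\det\big(K(\eps)-\eps yM\big)\to k\det\big(I-y(aI+S_\perp)\big),
\]
locally uniformly in $y$. By Hurwitz's theorem the epoch map has eigenvalues
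\[
\mu_l(\eps)=1-\frac{\eps}{a-\mathrm is_l}+o(\eps),\qquad1\le l<k .
\]

\paragraph{Step 3: summing over blocks.}
By Schur's inequality, $\|A^n\|_F^2$ is at least the sum of $|\mu|^{2n}$ over the eigenvalues $\mu$ of $A$. By Step 2, $|\mu_l(x/n)|^{2n}\to\exp(-2ax/(a^2+s_l^2))$ locally uniformly in $x$. Apply the lower bound in Lemma~\ref{lem:edge}(c) to the average of these functions over $l$, and divide by the asymptotic in Theorem~\ref{thm:iid}. This gives
\[
\liminf\frac{L_\sso(n)}{L_\iid(n)}\ge\varrho_k:=\frac1{k-1}\sum_{l=1}^{k-1}\Big(\frac{\eta(a^2+s_l^2)}a\Big)^\beta .
\]
We use the classical integral $\frac1\pi\int_0^\pi\log(a^2+\frac14\cot^2\theta)\,d\theta=2\log(a+\frac12)=-2\log\eta$. Fatou's lemma and the strict form of Jensen's inequality give
\[
\liminf_{k\to\infty}\varrho_k\ge\frac1\pi\int_0^\pi\Big(\frac{\eta(a^2+\frac14\cot^2\theta)}a\Big)^\beta d\theta>\Big(\frac1{a\eta}\Big)^\beta=\Big(\frac2{2-\eta}\Big)^\beta .
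\]
Any sufficiently large fixed $k$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:opt}}

Fix $s>0$ and let $z=1-s/n$. Then $\omega=n/s-1/2$ is real, and positive for large $n$. The identities \eqref{eq:woodbury} are algebraic, so they apply with $B=aI$ and $Z=S$ for any order. By \eqref{eq:sympart} with $Y=aI+\omega K$, we have $\Tr(U^\top GU)\le\Tr(U^\top G_0U)$. Hence
\[
(1-z)\sum_{k\ge0}z^k\Tr A^k=\Tr R\ge\Tr R_0=\sum_j\frac{a+\lambda_j/2}{a+\omega\lambda_j}\ge\sum_j\frac1{1+n\lambda_j/(as)} .
\]
Multiply by $n^\beta/d$. By Lemma~\ref{lem:edge}(c), the lower limit of the right side is at least $c_\beta\Gamma(1-\beta)(as)^\beta$.

On the left, Cauchy--Schwarz and $\|A\|\le1$ give $\Tr A^k\le\|A^{\lfloor k/2\rfloor}\|_F^2$. The sequence $\|A^k\|_F^2$ is nonincreasing and at most $d$. The terms with $k\le2k_0+1$ contribute $O(n^{\beta-1})=o(1)$. So the upper limit of the left side is at most
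\[
C_*\int_0^\infty se^{-st}\min\{t/2,1\}^{-\beta}\,dt\le C_*\big(\Gamma(1-\beta)(2s)^\beta+e^{-2s}\big).
\]
Divide by $\Gamma(1-\beta)(2s)^\beta$ and let $s\to\infty$. \qed

\section{Gaussian Data: Proof of Proposition~\ref{prop:gauss}}
\label{app:gauss}

We use three standard facts \citep{vershynin2018}. A quadratic form in a standard Gaussian vector of $\R^d$, whose matrix has bounded norm, is within $\eps d$ of its mean. A $d\times d$ standard Gaussian matrix has norm at most $3\sqrt d$. A $2$-Lipschitz function on the unit sphere of $\R^d$ is within $\eps$ of its mean. For fixed $\eps>0$, each fails with probability at most $2e^{-cd}$. By the Borel--Cantelli lemma, the following estimates hold almost surely and uniformly in $i$.

Let $X$ have rows $x_i^\top$, let $K_0=XX^\top/d$, and let $D=\diag(\|x_i\|/\sqrt d)$. Then $K=D^{-1}K_0D^{-1}$, with $\|D-I\|\to0$ and $\|K_0\|=O(1)$. So $\|K\|=O(1)$. Given $x_i$, the sum $\sum_{j\ne i}(x_i^\top x_j)^2$ is $x_i^\top\mathsf Cx_i$ times a chi-squared variable with $d-1$ degrees of freedom. Since $x_i^\top\mathsf Cx_i/d\to s$, we get $\nu_i\to1+s$.

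It remains to show that $\max_i(P_\delta)_{ii}\to0$ for $\delta=x/n$. By monotonicity we may take $x$ to be a positive integer. Put $Y=\delta(K_0+\delta I)^{-1}$. Once $\frac12I\preceq D^2\preceq2I$,
\[
P_\delta\preceq2\delta(K+\delta I)^{-1}=2\delta\,D(K_0+\delta D^2)^{-1}D\preceq4DYD .
\]
Thus $(P_\delta)_{ii}\le8Y_{ii}$. The law of $Y$ is invariant under orthogonal conjugation, and $\|Y\|\le1$. Concentration on the sphere gives $Y_{ii}=\frac1d\Tr Y+o(1)$. The $j$th eigenvalue of $K_0$ is at least $\lambda_j/2$, so $\frac1d\Tr Y\le F(\sqrt\delta)+2\sqrt\delta$. This tends to zero under Assumption~\ref{ass:edge}. \qed

\end{document}
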